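# Counting Markov Equivalent Directed Acyclic Graphs under General Background Knowledge: An All-or-Nothing Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which kinds of background knowledge allow one to estimate the number of directed acyclic graphs (DAGs) that remain possible in a Markov equivalence class. We consider every fixed Boolean statement about edge directions, and every fixed Boolean statement about ancestor relations. Conjunctions of "$x\to y$" and "$x$ does not cause $y$" admit a fully polynomial randomized approximation scheme. For every other kind of statement, including "$x$ causes $y$", it is NP-hard to tell whether at least $M^{1-\varepsilon}$ or at most $M^{\varepsilon}$ of the $M$ DAGs in the class are consistent with the knowledge. This holds even when a consistent DAG is supplied. The same boundary governs sampling. As a special case, we classify approximate counting for all ordering constraint satisfaction problems: unless NP = RP, linear extensions are the only tractable case.

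## 1 Introduction

Causal relations among random variables are commonly described by a directed acyclic graph (DAG). Observational data identify this graph only up to its Markov equivalence class (MEC), so the number of DAGs in the class measures what the data leave undecided. Wienöbst, Bannach and Liśkiewicz (2021) showed how to compute this number in polynomial time.

**Counting with general background knowledge.** An investigator usually knows more than the data reveal, and would like to measure how much this knowledge shrinks the class. In the model of Meek (1995), the knowledge is a list of edge directions. Exact counting is then #P-hard (Wienöbst et al., 2021). Sharma (2023) showed that it is fixed-parameter tractable in the largest number of nodes of a clique that are joined to one another by background edges.

Much expert knowledge is not a list of edge directions. One may know that smoking causes a disease without knowing the pathway, or that at least one of two edges points away from a gene, or that two edges point the same way. For which kinds of knowledge can the remaining uncertainty be measured, even roughly?

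### 1.1 Our Contributions

A *type* of statement is a Boolean condition on a fixed number of nodes. It refers either to the directions of some edges among them, or to the ancestor relations among them. We call a type *conjunctive* if it is equivalent to a conjunction of edge directions, or to a conjunction of statements "$x$ is not an ancestor of $y$". The input is an MEC with $M$ members and a list of statements of the permitted types.

**Main result.** Theorem 3.2 shows that there are only two behaviours. If all permitted types are conjunctive, the number $Z$ of consistent DAGs has a fully polynomial randomized approximation scheme (FPRAS). Otherwise, for every fixed $\varepsilon>0$, it is NP-hard to distinguish $Z\ge M^{1-\varepsilon}$ from $Z\le M^{\varepsilon}$.

Our contribution is the second half. The first half follows quickly from existing tools, and we claim no novelty for it.

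**Discussion.** The hardness does not come from deciding consistency, since our instances come with a consistent DAG. Thus $1\le Z\le M$, and the estimate $\sqrt M$, which ignores the knowledge altogether, is correct within a factor $M^{1/2}$. The theorem says that achieving a factor $M^{1/2-\varepsilon}$ is already NP-hard. Our lower bound is therefore optimal in the exponent.

The dichotomy extends to statements held with graded confidence (Corollary 3.4). On complete graphs, it becomes a classification of approximate counting for constraints on linear orders (Corollary 3.3).

### 1.2 Related Work

On a complete graph, counting under a list of edge directions is counting linear extensions of a partial order. That problem has an FPRAS and an almost uniform sampler (Dyer, Frieze and Kannan, 1991; Karzanov and Khachiyan, 1991). Tandon (2026) recently gave a subexponential exact algorithm for it.

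Ancestral knowledge was studied by Borboudakis and Tsamardinos (2012). Fang and He (2020) reduced non-ancestral statements to edge directions. Fang, Zhao, Liu and He (2022) showed that "$x$ causes $y$" is equivalent to a disjunction of edge directions at $x$, and that consistency of such statements can be tested in polynomial time. On a clique, these disjunctions are the AND/OR precedence constraints of scheduling (Möhring, Skutella and Stork, 2004). We know of no published inapproximability result for counting under them.

Bodirsky and Kára (2010) classified the *decision* problem for constraints on linear orders. For approximate counting over the Boolean domain, Dyer, Goldberg and Jerrum (2010) proved a trichotomy. Its middle class is equivalent to counting independent sets in bipartite graphs. No such middle class arises here.

Two of our ingredients have clear antecedents. The rigidity argument in Lemma 4.4 follows the study of pattern-closed permutation groups by Atkinson and Beals (2001), a finite relative of a theorem of Cameron (1976). The use of a disperser in Section 5 is in the spirit of Umans (1999). Very large gaps for Boolean counting problems go back to Zuckerman (1996).

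## 2 Preliminaries

**Notations.** We write $[r]=\{1,\dots,r\}$, and $x\prec y$ when $x$ precedes $y$ in a linear order. Partial orders are strict and are viewed as sets of pairs. A pair $(i,j)\in P$ is a *cover pair* if no element lies between $i$ and $j$. We use three standard facts:

- Deleting cover pairs from a partial order leaves a partial order.
- Each cover pair is consecutive in some linear extension.
- The linear extensions of a partial order are connected by swaps of consecutive elements.

**Markov equivalence classes.** Two DAGs are Markov equivalent exactly when they have the same skeleton and the same v-structures, that is, induced subgraphs $a\to b\leftarrow c$ (Verma and Pearl, 1990). An MEC is given by its essential graph $G$, in which an edge is directed when all members agree on it. The undirected components of $G$ are chordal (Andersson, Madigan and Perlman, 1997). We write $M$ for the number of members. The members of a complete undirected graph correspond to the linear orders of its nodes.

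**Edge types.** An edge type consists of a graph $F$ on $[r]$ and a set $\mathcal A$ of acyclic orientations of $F$. A statement of this type names distinct nodes $u_1,\dots,u_r$ such that $u_i,u_j$ are adjacent whenever $ij\in F$. A DAG satisfies it if the induced orientation of $F$ lies in $\mathcal A$. The type is *conjunctive* if $\mathcal A$ is empty, or consists of all acyclic orientations containing some fixed set of directed edges.

**Ancestral types.** An ancestral type is a set $\mathcal A$ of partial orders on $[r]$. A statement of this type names any distinct nodes $u_1,\dots,u_r$. A DAG satisfies it if
$$\{(i,j): u_i \text{ is a proper ancestor of } u_j\}\in\mathcal A .$$
The type is *conjunctive* if $\mathcal A$ is empty, or consists of all partial orders avoiding some fixed set of pairs.

| Statement | Kind | Conjunctive |
|---|---|---|
| $x\to y$ and $y\to z$ | edge | yes |
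| $x\to y$ or $x\to z$ | edge | no |
| $x\to y$ if and only if $z\to w$ | edge | no |
| $x$ does not cause $y$ | ancestral | yes |
| $x$ causes $y$ | ancestral | no |
| $x$ does not cause both $y$ and $z$ | ancestral | no |

## 3 Main Result

Fix a finite set $\Gamma$ of edge types and ancestral types.

**Problem 3.1 (Counting with $\Gamma$-knowledge).**
**INPUT:** An MEC $G$ and a list $\mathcal K$ of statements with types in $\Gamma$.
**OUTPUT:** The number $Z$ of members of $G$ that satisfy all of $\mathcal K$.

**Theorem 3.2 (Main result).**

1. *If every type in $\Gamma$ is conjunctive, then Problem 3.1 has an FPRAS, and consistent DAGs can be sampled almost uniformly in polynomial time.*
2. *Otherwise, fix $0<\varepsilon<1/2$. Given $G$, $\mathcal K$ and one consistent DAG, it is NP-hard to distinguish $Z\ge M^{1-\varepsilon}$ from $Z\le M^\varepsilon$. Unless NP = RP, no polynomial-time algorithm samples the consistent DAGs within total variation distance $1-\varepsilon$ of uniform.*

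*If $\Gamma$ contains a non-conjunctive edge type, part 2 holds even when $G$ is a complete undirected graph.*

Let $R$ be a set of linear orders on $[r]$. An *$R$-constraint* on distinct variables $u_1,\dots,u_r$ requires their relative order to lie in $R$. Taking $F$ and $G$ complete gives the following.

**Corollary 3.3.** *Let $R\neq\varnothing$. If $R$ is the set of linear extensions of a partial order, then counting the linear orders that satisfy given $R$-constraints has an FPRAS. Otherwise, for instances on $n$ variables with one solution supplied, it is NP-hard to distinguish at least $(n!)^{1-\varepsilon}$ solutions from at most $(n!)^\varepsilon$.*

A *graded type* assigns a nonnegative rational weight to each orientation of $F$, or to each partial order on $[r]$. The weight of a DAG is the product of the weights given by the statements, which may be repeated.

**Corollary 3.4.** *For a finite set of graded types, the total weight of an MEC has an FPRAS if each type has conjunctive support and is constant on it. Otherwise there is no FPRAS unless NP = RP.*

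All the hard cases of Theorem 3.2 are obtained from one problem.

**Problem 3.5 (Counting AND/OR orders).**
**INPUT:** $n$ variables, some *precedence constraints* $x\prec y$, and $m$ constraints $\mathrm{OR}(x;y,z)$. Each of the latter names three distinct variables and requires $y\prec x$ or $z\prec x$.
**OUTPUT:** The number of linear orders satisfying all constraints.

Section 4 shows that every non-conjunctive type can simulate Problem 3.5. Section 5 proves the required gap for that problem. Proofs not given in the main text, including those of Theorem 3.2(1) and Corollary 3.4, are in the Supplementary Material.

## 4 The Reduction

Our hard instances have many precedence constraints and few OR constraints. We can therefore afford new degrees of freedom for each OR constraint, but not for each precedence constraint.

**Definition 4.1 (Simulation).** A type *simulates* Problem 3.5 if there is a constant $\kappa$ with the following property. Every instance with $n\ge2$ and $m\le n$ can be turned, in polynomial time, into an MEC with statements of that type such that:

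- (a) $n!\le M\le n!\,n^{\kappa(m+1)}$.
- (b) There is a polynomial-time map from consistent DAGs onto solutions of the instance. Each solution has at most $n^{\kappa(m+1)}$ preimages, and one of them can be found in polynomial time.

Reversing all orders turns $\mathrm{OR}(x;y,z)$ into its *mirror image*, "$x\prec y$ or $x\prec z$". So it suffices to express precedence together with either version.

For example, take the type "$x$ causes $y$", and make the variables an undirected clique. Inside the clique, the type expresses precedence. For a mirrored OR, add a node $t$ adjacent only to $y$ and $z$, and state that $x$ causes $t$. If $x\to y$, then $y\to t$ is forced, since the class has no v-structures. The same holds for $z$. Conversely, every directed path to $t$ passes through $y$ or $z$. So the statement says that $x\prec y$ or $x\prec z$.

### Edge types

For an edge type $(F,\mathcal A)$, let $R$ be the set of linear orders on $[r]$ that orient $F$ according to a member of $\mathcal A$. On a complete graph, statements of this type are exactly $R$-constraints.

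**Observation 4.2.** *If the type is not conjunctive, then $R$ is nonempty and is not the set of linear extensions of any partial order.*

The central step is that two copies of any such $R$ produce a disjunction.

**Lemma 4.3.** *Let $R$ be as in Observation 4.2. Then $\mathrm{OR}(x;y,z)$ or its mirror image can be expressed with $2r$ new variables, two $R$-constraints and some precedence constraints. That is, an order of the old variables extends to a solution of these constraints exactly when it satisfies the disjunction.*

*Proof.* Let $P$ be the intersection of the orders in $R$. Then $R$ is a nonempty proper subset of the linear extensions of $P$. By connectivity, some $\sigma\in R$ differs by one swap from a linear extension $\rho\notin R$. Relabel so that $\sigma=(1,\dots,r)$, and let $(i,i+1)$ be the swapped pair.

This pair is not in $P$, so some member of $R$ inverts it. Choose such a member $\tau$ with the fewest inversions. Since $\tau\ne\rho$, it has another inversion $(k,l)$, with $k<l$. Either $l>i+1$ or $k<i$. Reversing all orders and relabelling $h\mapsto r+1-h$ exchanges these two cases, so assume $l>i+1$.

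Take new tuples $u=(u_1,\dots,u_r)$ and $v=(v_1,\dots,v_r)$. Impose $R$ on each. For every pair $a<b$ that $\tau$ does not invert, impose $u_a\prec u_b$ and $v_a\prec v_b$. By the choice of $\tau$, a tuple that inverts $(i,i+1)$ must now be in the order $\tau$. Finally, impose
$$u_{i+1}\prec v_i,\qquad v_{i+1}\prec u_i,\qquad y\prec u_l,\qquad u_k\prec x,\qquad z\prec v_l,\qquad v_k\prec x .$$

If neither tuple inverted $(i,i+1)$, the first two constraints would close a cycle. So one tuple is in the order $\tau$. This gives $y\prec u_l\prec u_k\prec x$ or $z\prec v_l\prec v_k\prec x$.

Conversely, suppose that $z\prec x$; the case $y\prec x$ is symmetric. Insert the following three blocks, in this order, immediately before $x$:

1. $u_1,\dots,u_{i-1}$;
2. the tuple $v$ in the order $\tau$, with $u_i,u_{i+1}$ placed directly after $v_{i+1}$;
3. $u_{i+2},\dots,u_{l-1}$.

Put $u_l,\dots,u_r$ at the very end. Then $u$ is in the order $\sigma$, $v$ is in the order $\tau$, and all six constraints hold. ∎

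It remains to express precedence using $R$ alone. This can be done only up to symmetry, because $R$ may be invariant under reversal or cyclic rotation. The next lemma shows that there is no other obstacle, and that one fixed set of new variables serves all precedence constraints.

**Lemma 4.4.** *Let $R$ be a nonempty proper subset of the linear orders on $[r]$, and consider an instance with $R$-constraints and precedence constraints. One can add $6r$ variables and replace all precedence constraints by $R$-constraints so that:*

- *(a) every old solution extends to a new one, by placing $3r$ of the new variables first and the others last, in a fixed order;*
- *(b) every new solution, after a cyclic rotation and possibly a reversal, restricts to an old solution.*

### Ancestral types

An ancestral type may be trivial on complete graphs, as "one of $x,y$ causes the other" is. We therefore use the directed part of the MEC.

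A *frame* consists of disjoint undirected cliques, called *parts*, and some *links*. A link from a node $u$ to a part $X\not\ni u$ is the set of edges $u\to v$ with $v\in X$. The digraph formed by the links on the parts must be acyclic. Finally, each part receives two private nodes, which are linked to it and adjacent to nothing else.

**Lemma 4.5.** *A frame is an essential graph. Its members are obtained by ordering each part independently.*

Let $P$ be a partial order on $[r]$, and let $J$ be a set of its cover pairs. A *$(P,J)$-probe* consists of nodes $u_1,\dots,u_r$ in distinct parts $X_1,\dots,X_r$, together with a nonempty set $T_e\subseteq X_i\setminus\{u_i\}$ for each $e=(i,j)\in J$. If $h$ is not the first entry of a pair in $J$, then $X_h=\{u_h\}$ is a new part used by this probe only. The probe has these links:

- from $u_h$ to $X_{h'}$, for each $(h,h')\in P\setminus J$;
- from every node of $T_e$ to $X_j$, for each $e=(i,j)\in J$.

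A probe is *isolated* if no directed path of parts between two of its parts uses a link of another probe.

**Lemma 4.6.** *In any member of a frame, the ancestor order on the nodes of an isolated probe is $P$ with those pairs $e=(i,j)\in J$ deleted for which $u_i$ follows all of $T_e$.*

A probe thus freezes all ancestor relations except those in $J$. Choosing $P$ on the boundary of $\mathcal A$, with $|J|\le2$, yields precedence and disjunction. Together with Lemmas 4.3 and 4.4, this gives the result of this section.

**Proposition 4.7.** *Every non-conjunctive type simulates Problem 3.5. For an edge type, the MEC can be taken to be a complete undirected graph.*

## 5 Gap Analysis

We use the hardness of approximating set cover within any constant factor, in its hitting set form.

**Theorem 5.1 (Bellare, Goldwasser, Lund and Russell, 1993).** *Fix $\gamma>1$. Given a family $\mathcal H$ of nonempty subsets of $[q]$ and an integer $1\le s\le q$, it is NP-hard to distinguish the following cases:*

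- *YES: some set of size at most $s$ meets every member of $\mathcal H$.*
- *NO: every set meeting all members of $\mathcal H$ has size at least $\gamma s$.*

We arrange many copies of this problem in layers, so that each layer opens only after a hitting set has been completed in the previous one. A small hitting set lets almost all variables be postponed to the end, where they mix freely. Without one, almost all variables are confined to their own layers.

Fix an integer $d\ge4$, and put $\gamma=2d^2$ and $\ell=q+1+\sum_{E\in\mathcal H}|E|$. Choose a prime $p$ with $d\ell\le p\le2d\ell$, and a set $I\subseteq\mathbb F_p$ of size $\lfloor p/(ds)\rfloor$. For $v\in[q]$ and $S\subseteq[q]$, define
$$W=\mathbb F_p^2,\qquad N(v)=\{(\alpha,\beta)\in W:\alpha v+\beta\in I\},\qquad N(S)=\bigcup_{v\in S}N(v).$$

**Lemma 5.2.** *If $|S|\le s$, then $|N(S)|\le|W|/d$. If $|S|\ge\gamma s$, then $|N(S)|\ge(1-1/d)|W|$.*

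**The instance.** There are $L=|W|^d$ layers. Layer $t$ contains a copy $W_t$ of $W$, a *selector* $a_{t,v}$ for each $v\in[q]$, and a *gate* $g_t$. Its constraints are as follows.

1. If $t\ge2$, then $g_{t-1}\prec w$ for every $w\in W_t$.
2. For each $v\in[q]$, we have $w\prec a_{t,v}$ for every $w$ in the copy of $N(v)$ in $W_t$.
3. For each $E=\{v_1,\dots,v_h\}\in\mathcal H$, put $c_1=a_{t,v_1}$ and create *collectors* $c_2,\dots,c_h$. Impose $\mathrm{OR}(c_j;c_{j-1},a_{t,v_j})$ for $2\le j\le h$, and $c_h\prec g_t$.

For fixed $d$, the instance has polynomial size. Call selectors, collectors and gates *control variables*. Each layer has at most $\ell\le |W|/d$ control variables, and fewer than $\ell$ OR constraints. Hence there are at most $n/d$ control variables, and
$$m+1\le n/d,\qquad 6\le|W|\le n^{1/d}.\tag{1}$$

For a solution, let $S_t=\{v:a_{t,v}\prec g_t\}$. Following the OR constraints backwards from $c_h$ shows that $S_t$ meets every $E\in\mathcal H$. Call the solution *wasteful* if $|S_t|\ge\gamma s$ for all $t$. In the NO case, every solution is wasteful.

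**Lemma 5.3.** *A solution can always be found in polynomial time, and there are at most $n^{4n/d}$ wasteful solutions. In the YES case, there are at least $n^{(1-3/d)n}$ solutions.*

*Proof of Theorem 3.2(2).* Apply Proposition 4.7 to this instance, using a non-conjunctive type of $\Gamma$. Lemma 5.3 and Definition 4.1(b) supply a consistent DAG. By (1) and the bound $n!\ge(n/e)^n$,
$$n^{(1-1/d)n}\le M\le n^{(1+\kappa/d)n}.$$
At most $n^{(4+\kappa)n/d}$ consistent DAGs map to wasteful solutions. Since $\kappa$ depends only on the type, we can choose $d$ so that
$$\frac{1-3/d}{1+\kappa/d}\ge1-\varepsilon\qquad\text{and}\qquad\frac{4+\kappa}{d-1}\le\varepsilon .$$
Then $Z\ge M^{1-\varepsilon}$ in the YES case, and $Z\le M^\varepsilon$ in the NO case.

For sampling, enlarge $d$ so that $M^{2\varepsilon-1}\le\varepsilon/2$. In the YES case, a uniform consistent DAG maps to a non-wasteful solution with probability at least $1-\varepsilon/2$. A sampler within distance $1-\varepsilon$ therefore finds such a DAG with probability at least $\varepsilon/2$. This event can be checked in polynomial time, and it is impossible in the NO case. So such a sampler implies NP = RP. ∎

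## 6 Conclusion

Among fixed Boolean statements about edge directions, or about ancestor relations, efficient approximate counting is possible exactly for the conjunctive ones, assuming NP ≠ RP. These all reduce to Meek's lists of directed edges. For every other type, even the logarithm of the number of consistent DAGs is NP-hard to estimate within any constant factor.

These are worst-case results, and our instances contain large cliques. They leave room for parameterized algorithms in the spirit of Sharma (2023). We have also not classified single statements that mix adjacency requirements with ancestor relations between other pairs of nodes.

# Supplementary Material

## A Proofs omitted from Section 3

*Proof of Theorem 3.2(1).* For distinct nodes $x,y$ of an MEC, one can compute in polynomial time a set of neighbours of $x$ with this property: in each member, $x$ is not an ancestor of $y$ exactly when all these neighbours are parents of $x$ (Fang et al., 2022, Theorem 3 and the discussion after it).

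We may therefore assume that $\mathcal K$ is a set of directed edges. If it contradicts a directed edge of $G$, return $0$. Otherwise $Z$ is the product of the counts $Z(H)$ over the undirected components $H$ of $G$.

We use the following recursion (Sharma, 2023, Lemma 4.13 and Proposition 5.2). For any rooted clique tree of a connected chordal graph $H$,
$$Z(H)=\sum_C\Phi_C\prod_{H'\in\mathcal C_H(C)}Z(H').\tag{2}$$
Here $C$ ranges over certain maximal cliques, and $\mathcal C_H(C)$ consists of disjoint connected induced subgraphs of $H-C$. Both are computable in polynomial time and do not depend on the root. The number $\Phi_C$ counts the $\mathcal K$-consistent orders of $C$ that avoid an explicit list of prefixes, and this list is empty when $C$ is the root. Only polynomially many subgraphs occur in the recursion.

Let $e_C$ count all $\mathcal K$-consistent orders of $C$. Rooting the tree at a clique $C$ that appears in (2) shows that
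$$e_C\prod_{H'\in\mathcal C_H(C)}Z(H')\le Z(H).\tag{3}$$

Let $G$ have $n$ nodes, let $\xi\in(0,1)$ be the desired relative error, and put $\eta=\xi/(4n^2)$. Estimate $e_C$ with the FPRAS for linear extensions, and estimate $\Phi_C/e_C$ by sampling them. If $e_C=0$, use the estimate $0$. In polynomial time and with high probability, this gives numbers $\hat\Phi_C\ge0$ with $|\hat\Phi_C-\Phi_C|\le\eta e_C$ throughout the recursion.

By (3), replacing $\Phi_C$ by $\hat\Phi_C$ in one instance of (2) changes its value by at most $n\eta Z(H)$. All terms are nonnegative, and the graphs in $\mathcal C_H(C)$ together have fewer nodes than $H$. By induction, the estimate for $H$ lies between $(1-n\eta)^{|H|}Z(H)$ and $(1+n\eta)^{|H|}Z(H)$. This gives the FPRAS.

Orienting one more edge gives an instance of the same problem. The sampler therefore follows by self-reducibility (Jerrum, Valiant and Vazirani, 1986). ∎

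*Proof of Corollary 3.4.* The positive part follows from Theorem 3.2(1).

For hardness, call linear orders on $[r]$ *configurations* in the edge case, and partial orders on $[r]$ in the ancestral case. Two configurations are *neighbours* if they differ by one swap of consecutive elements, or by one cover pair, respectively. In either case the configurations are connected under this relation.

Take two neighbours, and nodes $x,y$ in one part $X$ of a frame. We can attach new singleton parts so that a statement sees the first configuration when $x\prec y$, and the second otherwise. In the ancestral case, use a probe with $|J|=1$. In the edge case, let $x,y$ play the swapped pair and give every other coordinate a singleton part. Then link each of the $r$ nodes to all later parts in the common order.

Suppose the support is not conjunctive. Express precedence by two neighbours, one of positive weight and one of weight zero. Express OR constraints as in Lemma 4.3 or, in the ancestral case, as in the proof of Proposition 4.7. Each precedence statement contributes the same weight to every DAG of positive weight, and there are only $O(m)$ other statements. After division by a known number, all positive weights lie between $2^{-O(m)}$ and $2^{O(m)}$. The gap of Section 5 therefore persists.

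Suppose instead that the support is conjunctive, but the weight is not constant on it. A conjunctive support is connected under the neighbour relation. So two neighbours have weights $\lambda>\lambda'>0$. Given a digraph on $X$, use these neighbours to favour each arc, and repeat each statement $t$ times, where $(\lambda/\lambda')^t>4|X|!$. An estimate of the total weight within a factor $2$ then determines the largest number of forward arcs in an order of $X$. Computing this number is NP-hard (Karp, 1972). ∎

## B Proofs omitted from Section 4

*Proof of Observation 4.2.* Every acyclic orientation of $F$ comes from a linear order, so $R\ne\varnothing$. Suppose that $R$ is the set of linear extensions of $P$. Each cover pair of $P$ is consecutive in some linear extension, and swapping it there leaves $R$. The swap must therefore change the orientation of $F$, so the pair is an edge of $F$. Hence $\mathcal A$ consists of the acyclic orientations containing all cover pairs of $P$, and the type is conjunctive. ∎

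*Proof of Lemma 4.4.* For linear orders $\alpha,\beta$ on the same set, write $\alpha\sim\beta$ if they satisfy the same $R$-constraints. This equivalence is preserved by renaming and by restriction. On each $r$-set, every order satisfies exactly $|R|$ constraints. Hence $\beta\sim\alpha$ as soon as $\beta$ satisfies all constraints that $\alpha$ satisfies.

Call a rearrangement of $r$ positions *invisible* if it takes an order to an equivalent one. By renaming, this does not depend on the order. The invisible rearrangements form a subgroup of the symmetric group. It is a proper subgroup, because $R$ is nonempty and proper.

If rotation (moving the first element to the end) is invisible, then rotating an order of any length gives an equivalent order. The same holds for reversal.

**Construction.** Add variables $a_1,\dots,a_{3r},b_1,\dots,b_{3r}$. Replace each precedence constraint $x\prec y$ by all $R$-constraints satisfied by
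$$\alpha=(s_1,\dots,s_{6r+2})=(a_1,\dots,a_{3r},x,y,b_1,\dots,b_{3r}).$$
Part (a) is immediate. For part (b), we study an arbitrary order $\beta\sim\alpha$.

**Jumps.** A *jump* is a pair $s_g,s_h$ with $h\ge g+2$ that is consecutive in $\beta$, in either direction. Delete one member of the pair and rename the other $*$. The two choices give the same order from $\beta$, so they give equivalent orders from $\alpha$:
$$(A,*,B,C)\sim(A,B,*,C).$$
Here $A=(s_1,\dots,s_{g-1})$, $B=(s_{g+1},\dots,s_{h-1})$ and $C=(s_{h+1},\dots,s_{6r+2})$, and $B$ is nonempty. Restricting this relation to $r$ elements gives two facts.

*(J1) One of $|A|,|C|$ is less than $r-2$.* Otherwise every swap of consecutive positions is invisible, and these swaps generate the symmetric group.

*(J2) If $|B|\ge r-1$, then rotation is invisible, and $A$ and $C$ are empty.* The first claim follows by keeping $*$ and $r-1$ elements of $B$. If $A$ is nonempty, we also get
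$$(1,\dots,r)\sim(1,3,\dots,r,2)\sim(2,1,3,\dots,r).$$
If $C$ is nonempty, we get
$$(2,\dots,r-1,1,r)\sim(1,\dots,r)\sim(2,\dots,r-1,r,1).$$
In either case a swap of consecutive positions is invisible. Together with rotation, it generates the symmetric group, which is a contradiction.

Call $s_g$ *central* if $2r\le g\le4r+3$. If the lower end of a jump were central, then $|A|\ge2r-1$ and $|B|+|C|\ge2r-2$. This contradicts (J1) or (J2). The upper end is symmetric. So no jump has a central end.

**Normalization.** Take a solution of the new instance. If rotation is invisible, rotate the solution so that $a_1$ comes first. It remains a solution. Let $\beta$ be its restriction to one of the sequences $\alpha$. We claim that no central element is first or last in $\beta$.

If rotation is invisible, then $\beta$ starts with $s_1$, which is not central. A central last element would form a jump with $s_1$ after one further rotation, and this is impossible.

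If rotation is not invisible, suppose that a central $s_g$ is first or last. The rest of $\beta$ contains indices on both sides of $g$, so it has a jump over $g$. Neither end of this jump is central, so $B$ contains all $2r+4$ central elements. This contradicts (J2) and proves the claim.

Each central $s_g$ therefore has two neighbours in $\beta$, and they are $s_{g-1}$ and $s_{g+1}$. So the central elements appear in increasing or in decreasing order. They include $a_{3r},x,y,b_1$. The direction is thus fixed by the order of $a_{3r}$ and $b_1$, and it is the same for all precedence constraints.

If the direction is decreasing, restricting to $r$ central elements shows that reversal is invisible, and we reverse the solution. Now every precedence constraint holds, and the original $R$-constraints still hold. ∎

*Proof of Lemma 4.5.* Ordering each part gives a DAG. An edge $a\to b$ inside a part lies in no v-structure, because every other parent of $b$ is adjacent to $a$. So all these DAGs have the same skeleton and the same v-structures.

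Each edge $a\to b$ of a link forms a v-structure with a private node, other than $a$, of the part containing $b$. Hence every equivalent DAG contains all links, and differs only in how it orders the parts. ∎

*Proof of Lemma 4.6.* Each pair in $P\setminus J$ is realized by an edge. The links of the probe form the relation $P$ on its parts. By isolation and transitivity, no pair outside $P$ is realized.

Let $e=(i,j)\in J$. Since $e$ is a cover pair, a directed path from $u_i$ to $u_j$ must pass directly from $X_i$ to $X_j$. It must therefore leave $X_i$ from a node of $T_e$. Such a path exists exactly when $u_i$ precedes some node of $T_e$. ∎

*Proof of Proposition 4.7.* For an edge type, apply Lemma 4.3 to each OR constraint, mirroring the instance first if necessary. Then apply Lemma 4.4. Let $G$ be the complete graph on the resulting $n'=n+2rm+6r$ variables, so that $M=n'!$.

Given a new solution, try its $2n'$ rotations and reversals, starting with the identity. Take the first that restricts to a solution of the instance before Lemma 4.4 was applied, and restrict it to the original variables. The two lemmas construct a preimage of each solution. There are at most $2n'\cdot(n')^{2rm+6r}$ preimages. Since $n'=O(n)$, Definition 4.1 holds.

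Now let $\mathcal A$ be a non-conjunctive ancestral type. Make the $n$ variables one part $X$ of a frame. We add probes, each carrying one statement.

**Case 1: $\mathcal A$ is not closed under passing to smaller partial orders.** If $P'\subsetneq P$, then some cover pair of $P$ is missing from $P'$. So one can pass from $P$ to $P'$ by deleting cover pairs one at a time. Hence some $P\in\mathcal A$ has a cover pair $e=(i,j)$ with $P\setminus\{e\}\notin\mathcal A$.

On a $(P,\{e\})$-probe with $X_i=X$, the statement says that $u_i$ precedes some node of $T_e$. Taking $|T_e|=1$ gives precedence, and taking $|T_e|=2$ gives the mirrored OR.

**Case 2: $\mathcal A$ is closed under passing to smaller partial orders.** If every minimal partial order outside $\mathcal A$ had at most one cover pair, the type would be conjunctive. So some minimal $P\notin\mathcal A$ has two cover pairs $e=(i,j)$ and $f=(k,l)$. Name them so that $(k,i)\notin P$.

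On a probe for $P$, the statement holds exactly when some pair is deleted. A $(P,\{e\})$-probe with $X_i=X$ and $|T_e|=1$ therefore gives precedence. A $(P,\{e,f\})$-probe with $T_e=\{v\}$ and $T_f=\{w\}$ gives
$$v\prec u_i\quad\text{or}\quad w\prec u_k .\tag{4}$$

If $i=k$, this is an OR constraint inside $X$.

If $i\ne k$, the two comparisons in (4) lie in different parts. For each $\mathrm{OR}(x;y,z)$, create three parts $\{b_1,b_1'\}$, $\{b_2,b_2'\}$ and $\{c,c'\}$. Call the first two *switches*. Impose four instances of (4), always with the switch as $X_i$:
$$\begin{aligned}
&b_1\prec b_1'\ \text{ or }\ y\prec x, &\qquad& b_1'\prec b_1\ \text{ or }\ c\prec c',\\
&b_2\prec b_2'\ \text{ or }\ z\prec x, && b_2'\prec b_2\ \text{ or }\ c'\prec c .
\end{aligned}$$
If neither $y$ nor $z$ precedes $x$, these force both $c\prec c'$ and $c'\prec c$. If $y\prec x$, they are satisfied by $b_1'\prec b_1$, $b_2\prec b_2'$ and $c'\prec c$. The case $z\prec x$ is symmetric.

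**Acyclicity and isolation.** Call $X$ and the new two-node parts *shared*. Every other part belongs to one probe only. A directed walk between shared parts splits, at the shared parts it visits, into passages that each use the links of a single probe.

Since $P$ is acyclic, no passage returns to its starting part. So passages exist only in the construction with switches. There $(k,i)\notin P$, so each passage starts at a switch and ends at a part that is not a switch. Two passages therefore cannot be concatenated. A cycle avoiding all shared parts would lie in one probe, so the links are acyclic.

A path that leaves a probe and returns to it would contain a passage, through another probe, between two shared parts of the first. No two probes have the same pair of shared parts. Hence all probes are isolated, and Lemma 4.6 applies.

By Lemma 4.5, $n!\le M\le n!\,8^m$. Restricting a consistent DAG to $X$, and reversing the order in Case 1, gives a solution. Each solution has between $1$ and $8^m$ preimages, and one was described above. ∎

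## C Proofs omitted from Section 5

*Proof of Lemma 5.2.* Since $p\ge ds$, the density $\theta=|I|/p$ lies between $1/(2ds)$ and $1/(ds)$. The first claim is a union bound.

Since $p\ge q$, the events $w\in N(v)$ for $v\in[q]$ are pairwise independent when $w$ is uniform in $W$. Let $Y$ count the $v\in S$ with $w\in N(v)$. If $|S|\ge2d^2s$, then $\mathbb EY=\theta|S|\ge d$ and $\operatorname{Var}Y\le\mathbb EY$. Chebyshev's inequality gives $\Pr[Y=0]\le1/d$. ∎

*Proof of Lemma 5.3.* Let $S$ be any hitting set. For $t=1,\dots,L$ in turn, list:

1. the copy of $N(S)$ in $W_t$;
2. the selectors $a_{t,v}$ with $v\in S$;
3. for each $E\in\mathcal H$, the collectors $c_j$ such that $\{v_1,\dots,v_j\}$ meets $S$, in increasing order of $j$;
4. the gate $g_t$.

Next list all remaining elements of $W_1\cup\dots\cup W_L$, in any order. Finish with the remaining selectors, and then the remaining collectors. Every order obtained in this way is a solution. Taking $S=[q]$ gives one in polynomial time.

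In the YES case, take $|S|\le s$. By Lemma 5.2, the freely ordered block has size
$$k\ge(1-1/d)L|W|\ge(1-2/d)n\ge n/2 .$$
By (1), the number of solutions is at least
$$k!\ge(k/e)^k\ge n^{(1-2/d)n}(2e)^{-n}\ge n^{(1-3/d)n}.$$

Now consider a wasteful solution. Call $w\in W_t$ *early* if $w\prec g_t$. Every element of the copy of $N(S_t)$ is early. By Lemma 5.2, each layer therefore has at least $(1-1/d)|W|>0$ early elements. The early elements of layer $t$ precede $g_t$, which precedes all of $W_{t+1}$. So the relative order of early elements from different layers is forced.

The solution is thus determined by three choices:

- the set of early elements, in at most $2^n\le n^{n/d}$ ways;
- their order within each layer, in at most $|W|^n\le n^{n/d}$ ways;
- the positions of the at most $2n/d$ other variables, in at most $n^{2n/d}$ ways.

The product of these bounds is $n^{4n/d}$. ∎
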